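# What Another Round Buys: Minimax Rates for Federated Consensus with Private Models and Shifted Public Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients with different models can collaborate by answering public prompts and letting a server turn their answers into pseudo-labels. We determine how the error of these pseudo-labels depends on the number of communication rounds. Each of $K\ge2$ clients holds $n$ examples and a private class of at most $2^d$ hypotheses that contains the truth. The public prompts cover the clients' average distribution with density ratio at most $C\ge2$. No model is evaluated on another client's private prompts, and messages are subexponential in $d$.

Fix $K$, $C$ and the number of rounds $r$, and use at least $CKn$ public prompts. If every prompt has one correct meaning, the minimax error is $\Theta((d/n)^{r/(r+1)})$. If prompts may have many valid answers and responses may be long, it is $\Theta(\sqrt{d/n})$, whatever the value of $r$. Both rates are attained by letting clients retract answers that their own data cannot defend. When $d\approx\sqrt n$ and messages have polynomial length, coming within a polylogarithmic factor of $d/n$ takes $\Theta(\log n/\log\log n)$ rounds in the first case and at least $n^{1/4-o(1)}$ rounds in the second.

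## 1 Introduction

Organizations that fine-tune language models on sensitive data often use different architectures and cannot disclose them. Their parameters cannot be averaged, but their responses can still be compared. Federated co-training [1] does this for classification. Abourayya, Kleesiek and Kamp [2] carry the idea to text generation with FedCoFiT, which groups responses by meaning and takes a pseudo-label from the largest group. Their convergence bound contains the pseudo-label error as a free parameter, so it leaves open how small that error can be made.

Counting votes is not enough when clients specialize. One client may know the answer to a prompt while the others guess, and nobody is told which client that is. The public set may also contain prompts on which no client is reliable. Further rounds let clients react to disagreement, but in open-ended generation two clients can disagree and both be right. This leads to our question: **how accurate can consensus be after $r$ rounds, and is the answer the same for generation as for classification?**

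We answer it for finite private classes that contain the truth, with a public set of at least $CKn$ prompts that covers the private ones up to a factor $C$. Write $\varepsilon=d/n$, the order of the error that a client can guarantee on its own distribution. Our contributions are as follows.

- We introduce **Retraction Consensus**. Each client sends its responses once and then one bit per prompt per round. With one correct meaning per prompt, the error is $O\big(r\varepsilon(CK/\varepsilon)^{1/(r+1)}\big)$.
- We prove that this rate, capped at 1, is **optimal in $d$, $n$, $K$ and $C$ jointly**, up to a factor polynomial in $r$. The lower bound needs $K,C\ge2$. It covers all protocols whose messages have at most $2^{cd/r}/(CKnr)$ bits, for a small constant $c$, and that never evaluate a model on another client's private prompts.
- We show that **open-ended generation is harder**. Under the same conditions, and with responses of $O(rC/\varepsilon)$ bits, every protocol has error $\Omega(\min\{1,\sqrt{C\varepsilon}/r\})$. Retraction Consensus attains $O\big(r\sqrt{CK^{1/r}\varepsilon}\big)$.

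Successive rounds therefore raise the exponent of $\varepsilon$ through $1/2,\,2/3,\,3/4,\dots$ for tasks with one answer, and leave it at $1/2$ for tasks with many.

## 2 Related Work

Afonin and Karimireddy [3] ask for a federated protocol that works with arbitrary models, and analyze distillation for kernel regression. Park, Hong and Hwang [4] prove nearly minimax rates for clients that share a kernel, under a density-ratio condition like ours. Recent work treats bandwidth limits in logit distillation [5] and personalization through pseudo-labels [6]. Distributed boosting [7] needs only logarithmically many rounds, but it transmits private examples. Multiple-source adaptation [8] combines specialists using the densities of their distributions, which our clients do not know.

The closest result is the Rejectron algorithm of Goldwasser, Kalai, Kalai and Montasser [9]. A single learner repeatedly finds a hypothesis that fits its data but contradicts its test predictions, and abstains where they differ. They prove upper and lower bounds of order $\sqrt{d/n}$, up to logarithms. Our retraction step is a weighted version of theirs, and our one-round upper bound is essentially a consequence of their idea. Our model of open-ended correctness and our local learner are due to Joshi et al. [10]. What is new in the upper bounds is the reweighting between rounds.

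Interaction is known to help in other distributed learning and estimation problems [11, 12, 13]. Our lower bounds use round elimination [14], in the form that hides one relevant subproblem among many decoys [15, 16]. The additional difficulty here is that a client's private sample, even without its labels, can expose the relevant subproblem. Both of our constructions are designed to prevent this.

## 3 Method

Let $\mathcal Y$ be a finite set of responses. We identify responses with the same meaning, so semantic clustering is treated as exact. A *hypothesis* $h$ assigns to each prompt $x$ a set $h(x)\subseteq\mathcal Y$ of accepted responses. The truth is a hypothesis $f$, and $y$ is *valid* for $x$ if $y\in f(x)$. A task is *closed-ended* if all its hypotheses accept exactly one response per prompt. An *open-ended* task has no such restriction.

Client $i\in[K]$ has a class $\mathcal H_i$ and $n$ i.i.d. examples $(x,y)$ with $x\sim P_i$ and $y\in f(x)$. Let $V_i\subseteq\mathcal H_i$ be the hypotheses that accept all these examples. The public prompts $x_1,\dots,x_M$ are i.i.d. from $Q$. All the samples are independent, and $P=K^{-1}\sum_iP_i$.

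**Definition 1 (Behavioral protocol).** The input of client $i$ is its $n$ private responses and the table of values $h(x)$, for all $h\in\mathcal H_i$ and all $x$ among the public prompts and its own private prompts. In each of $r$ rounds, the clients simultaneously send arbitrary $B$-bit messages, and the server broadcasts a reply of any length. The server then outputs pseudo-labels $\hat y_1,\dots,\hat y_M$. Computation, shared randomness and private randomness are unrestricted.

We measure error on the distribution that the clients care about:

$$
\mathrm{err}=\mathbb E\Big[\frac1M\sum_{j=1}^M\frac{dP}{dQ}(x_j)\,\mathbf 1\{\hat y_j\notin f(x_j)\}\Big].
$$

Equivalently, this is the probability of an invalid pseudo-label on a prompt drawn from $P$ and placed at a random position of the public set.

### 3.1 Retraction Consensus

A client tests its responses by trying to reject them while still fitting its private data. The server's weights decide which responses are tested hardest.

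> **Algorithm 1: Retraction Consensus** (integers $r,m\ge1$)
>
> 1. Client $i$ computes a response $b_{i,j}$ to each public prompt $x_j$, as in Lemma 1. Every response is *standing* and has weight $u_1(i,j)=1/K$.
> 2. In round $k=1,\dots,r$:
>    - **Client $i$** repeats the following $m+1$ times. It finds $h\in V_i$ that rejects the largest $u_k$-weight of its standing responses, and retracts those that $h$ rejects. It then reports which responses still stand. In round 1 it also sends the responses.
>    - **The server** forms the set $A_k(j)$ of clients whose response to $x_j$ stands, and broadcasts the weights $u_{k+1}$.
> 3. The server outputs the pseudo-labels. If $A_r(j)$ is empty, $\hat y_j$ is arbitrary.

Set $A_0(j)=[K]$. The weights and the output follow one of two rules.

**Closed rule.** Let $n_k(j,y)$ count the clients in $A_k(j)$ whose response is $y$. Define the *opposition* to $y$ and the next weights by

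$$
O_k(j,y)=m\sum_{i\in A_k(j):\ b_{i,j}\ne y}u_k(i,j),\qquad
u_{k+1}(i,j)=\frac{O_k(j,b_{i,j})}{n_k(j,b_{i,j})}\quad(i\in A_k(j)).
$$

Output a standing response that minimizes $O_r(j,\cdot)$. This selects the heaviest cluster, but between rounds each cluster inherits the weight of its opponents.

**Open rule.** Set $u_{k+1}(i,j)=1/|A_k(j)|$. For each prompt, choose $k\in[r]$ to maximize $|A_k(j)|/|A_{k-1}(j)|$, and output the response of a uniformly random client in $A_k(j)$.

## 4 Theory

### 4.1 Communication Complexity

If a response takes $\ell$ bits, each client uploads $M(\ell+r)$ bits in total. This does not depend on the size of its model. The server needs no knowledge of the classes $\mathcal H_i$ or the distributions $P_i$.

### 4.2 Error After $r$ Rounds

**Assumption 1 (Private classes).** For every $i$, $f\in\mathcal H_i$ and $|\mathcal H_i|\le2^d$, where $1\le d\le n$. We write $\varepsilon=d/n$.

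**Assumption 2 (Public coverage).** $P\le CQ$.

Put $w_i=dP_i/dQ$, so that $w_i\le CK$. These functions appear only in the analysis.

**Lemma 1 (Local responses).** *Under Assumptions 1 and 2, if $M\ge CKn$, client $i$ can compute responses $b_{i,j}$ from its input such that*

$$
\mathbb E\max_{h\in V_i}\frac1M\sum_jw_i(x_j)\mathbf 1\{b_{i,j}\notin h(x_j)\}\le9\varepsilon .
$$

**Lemma 2 (Retraction).** *Under Assumption 1, the $u_k$-weight of a client's invalid standing responses after round $k$ is at most $1/m$ times the $u_k$-weight of its valid standing responses before round $k$.*

**Theorem 1 (Upper bounds).** *Let Assumptions 1 and 2 hold, with $M\ge CKn$ and $r\ge1$.*

*(a) On closed-ended tasks, the closed rule with $m=\lceil(CK/\varepsilon)^{1/(r+1)}\rceil$ has*

$$\mathrm{err}\le55\,r\,\varepsilon\,(CK/\varepsilon)^{1/(r+1)}.$$

*(b) On open-ended tasks, the open rule with $m=\lceil\sqrt{CK^{1/r}/\varepsilon}\,\rceil$ has*

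$$\mathrm{err}\le55\,r\sqrt{CK^{1/r}\varepsilon}.$$

The proofs are in Appendix A.

### 4.3 Lower Bounds

**Theorem 2 (Lower bounds).** *There is an absolute constant $c_0$ with the following property. Let $K\ge2$, $C\ge2$ and $r,B,M\ge1$, and suppose that*

$$c_0\,r\log(CKBnr)\le d\le n.\tag{1}$$

*For every $r$-round behavioral protocol with $B$-bit messages, there are tasks satisfying Assumptions 1 and 2 as follows.*

*(a) A closed-ended task with two possible responses on which*

$$\mathrm{err}\ge\frac1{200\,r^3}\min\big\{1,\ \varepsilon(CK/\varepsilon)^{1/(r+1)}\big\}.$$

*(b) An open-ended task with responses of $\lceil8rC/\varepsilon\rceil+1$ bits on which*

$$\mathrm{err}\ge\frac1{100}\min\Big\{1,\ \frac{\sqrt{C\varepsilon}}r\Big\}.$$

*Proof sketch.* Each client's hypotheses are the leaves of a wide tree of depth $r$. One round lets a client locate one more step of the path to the true leaf, and it learns the last step too late to tell the server. In (a), clients with conflicting answers remain confident on a set of prompts that shrinks geometrically with depth. In (b), the clients' answers always differ and are usually both valid, so disagreement does not reveal the hard prompts. Appendix B gives the full proof.

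**Corollary 1 (Round complexity).** *Fix $K,C\ge2$ and $a\ge3$, and let $d=\lfloor\sqrt n\rfloor$ and $M=\lceil CKn\rceil$. Consider behavioral protocols whose message length is polynomial in $n$ and the response length. To guarantee $\mathrm{err}\le\varepsilon\log^an$ under Assumptions 1 and 2, $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient for closed-ended tasks. For open-ended tasks, $\Omega(n^{1/4}/\log^an)$ rounds are necessary.*

*Proof.* Sufficiency is Theorem 1(a) with $r=\lceil\log n/\log\log n\rceil$. For large $n$, condition (1) holds for all $r\le n^{1/4}$. If $r\le\log n$, Theorem 2(a) forces $(CK/\varepsilon)^{1/(r+1)}\le200\log^{a+3}n$, which gives the closed-ended lower bound. Theorem 2(b) gives the open-ended one. ∎

**Remark.** Some limit on message length is necessary. On a closed-ended task, each client could send all labelings of the public set produced by $V_i$. The server could then output a labeling common to all clients. By Lemma 1 and the triangle inequality, this has error at most $18\varepsilon$ after one round, but a message may list $2^d$ labelings.

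## 5 Discussion and Conclusion

When each prompt has one correct meaning, every disagreement proves that somebody is wrong. The server can concentrate the next round on the remaining disputes, and the gains multiply. With many valid answers this evidence is absent. Theorem 2(b) shows that no behavioral protocol within the message limit can replace it in few rounds. Guarantees for federated co-training in classification therefore need not carry over to generation, even with a perfect semantic encoder.

These are worst-case results about pseudo-labels, and we do not analyze the fine-tuning that follows. The upper bounds assume realizability and exact computation over each class. The lower bounds use a shifted public distribution, so they do not cover $Q=P$. The bounds differ by powers of $r$, and for open-ended tasks also by $K^{1/(2r)}$. It remains open whether any protocol with polynomial communication reaches error near $d/n$ on open-ended tasks.

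## A Upper Bound Proofs and Supporting Lemmas

### A.1 Proof of Lemma 1

We use two standard facts. If $Z\in[0,1]$ has mean $\mu$, then $\mathbb Ee^{-Z}\le e^{-\mu/2}$ and $\mathbb Ee^Z\le e^{2\mu}$. If $\mathbb Ee^{X_h}\le1$ for all $h\in\mathcal H_i$, then $\mathbb E\max_hX_h\le\ln|\mathcal H_i|\le d$.

**The learner of [10].** Give every hypothesis weight 1 and process the private examples in order. At step $s$, let $\pi_s(x)$ be a response accepted at $x$ by the largest total weight. On the example $(x,y)$, delete the hypotheses that reject $y$, and double the weight of the remaining ones that reject $\pi_s(x)$.

By the choice of $\pi_s$, the weight that accepts $y$ and rejects $\pi_s(x)$ is at most the weight that accepts $\pi_s(x)$ and rejects $y$. So the total weight never increases. Let $N_h$ count the steps at which $h$ rejects the prediction. Each $h\in V_i$ ends with weight $2^{N_h}$, and hence $N_h\le d$.

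**Population error.** Let $e_h=n^{-1}\sum_s\Pr_{x\sim P_i}[\pi_s(x)\notin h(x)]$. Applying the first fact conditionally at each step gives $\mathbb E\exp(ne_h/2-N_h)\le1$ for every $h\in\mathcal H_i$. The second fact then gives $\mathbb E\max_{h\in V_i}e_h\le4\varepsilon$.

**Public prompts.** Set $b_{i,j}=\pi_{s_j}(x_j)$, with the $s_j$ independent and uniform in $[n]$. Given the private data, the variables

$$Z_{h,j}=\frac{w_i(x_j)}{CK}\mathbf 1\{b_{i,j}\notin h(x_j)\},\qquad j\in[M],$$

are i.i.d. in $[0,1]$ with mean $e_h/(CK)$. The two facts give $\mathbb E\max_h\big(\sum_jZ_{h,j}-2Me_h/(CK)\big)\le d$. The quantity in the lemma is therefore at most $8\varepsilon+CKd/M\le9\varepsilon$. ∎

### A.2 Proof of Lemma 2

Let $G$ be the valid standing weight before the round and $W$ the invalid standing weight after it. Since $f\in V_i$, each step removes at least as much weight as is currently invalid. After the first step, weight at most $G$ remains. Each of the next $m$ steps removes at least $W$. Hence $mW\le G$. ∎

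### A.3 Proof of Theorem 1

**Lost prompts.** Call $j$ *lost* if no valid response to $x_j$ stands at the end. In that case, for every $i$, the response $b_{i,j}$ is rejected by $f$ or by one of the $r(m+1)$ hypotheses that client $i$ used. These are at most $3rm$ members of $V_i$. Since $dP/dQ=K^{-1}\sum_iw_i$, Lemma 1 shows that lost prompts contribute at most $27rm\varepsilon$ to the error.

**Part (a).** Write $f(x_j)=\{f_j\}$. The sum $\sum_jO_k(j,f_j)$ is $m$ times the total $u_k$-weight of invalid responses standing after round $k$. By Lemma 2, it is at most the total $u_k$-weight of valid responses standing before round $k$. That weight is at most $M$ for $k=1$, and at most $\sum_jO_{k-1}(j,f_j)$ for $k>1$. Therefore

$$\sum_jO_r(j,f_j)\le M.\tag{2}$$

Now fix $j$, drop it from the notation, and let $y\ne y'$ both stand at the end. The definitions give

$$O_1(y)\ge\frac{m\,n_1(y')}K,\qquad O_{k+1}(y)\ge m\,\frac{n_{k+1}(y')}{n_k(y')}\,O_k(y'),$$

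and the same with $y$ and $y'$ exchanged. Multiplying and telescoping,

$$O_r(y)\,O_r(y')\ge\frac{m^{2r}\,n_r(y)\,n_r(y')}{K^2}\ge\frac{m^{2r}}{K^2}.$$

If $j$ is not lost and $\hat y_j\ne f_j$, then $O_r(j,f_j)\ge O_r(j,\hat y_j)$, so $O_r(j,f_j)\ge m^r/K$. By (2), at most $MK/m^r$ prompts are of this kind. Since $dP/dQ\le C$,

$$\mathrm{err}\le CK/m^r+27rm\varepsilon .$$

The stated choice of $m$ proves (a).

**Part (b).** Let $I_k(j)$ count the invalid responses to $x_j$ that stand after round $k$. The total weight before each round is at most $M$. So Lemma 2 gives $\sum_jI_k(j)/|A_{k-1}(j)|\le M/m$, with $0/0=0$.

If $j$ is not lost, the product of the $r$ ratios $|A_k(j)|/|A_{k-1}(j)|$ is at least $1/K$. The chosen $k$ thus has ratio at least $K^{-1/r}$, and the output is invalid with probability

$$\frac{I_k(j)}{|A_k(j)|}\le K^{1/r}\frac{I_k(j)}{|A_{k-1}(j)|}.$$

Summing over $j$ and over all $k$ gives $\mathrm{err}\le rCK^{1/r}/m+27rm\varepsilon$. The stated choice of $m$ proves (b). ∎

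## B Lower Bound Proofs

### B.1 A Supporting Lemma: Delayed Sources

Both lower bounds reduce to designing the information attached to a single prompt.

**Definition 2 (Delayed source).** Consider a tuple of finite-valued variables: *views* $z_{i,k}$ for $i\in[K]$ and $0\le k\le r$, *records* $\rho_k$ for $0\le k<r$, and a set $F\subseteq\mathcal Y$. Let $\rho_{-1}$ be constant. A $(\gamma,\chi,\beta)$-*source* consists of laws $\nu,\mu_1,\dots,\mu_K$ for this tuple, with $\mu=K^{-1}\sum_i\mu_i$, such that:

- **(S1)** Under $\nu$, $F=\phi_i(z_{i,r})$ for some function $\phi_i$, for each $i$. The record $\rho_k$ determines $\rho_{k-1}$ and $z_{1,k},\dots,z_{K,k}$.
- **(S2)** Under $\nu$, for each $i$ and $0\le k<r$, the sequence $(z_{i,k+1},\dots,z_{i,r})$ is independent of $\rho_{k-1}$ given $z_{i,k}$.
- **(S3)** $\mu\le\nu/\gamma$. For each $i$, some response $y_i(z_{i,0})$ lies in $F$ almost surely under $\mu_i$.
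- **(S4)** Let $\Lambda_i$ be the likelihood ratio of $\mu_i$ to $\nu$ for $(z_{i,1},\dots,z_{i,r})$ given $z_{i,0}$. Then $\mathbb E_{\mu_i}\Lambda_i\le1+\chi$.
- **(S5)** Under $\mu$, any response computed from $\rho_{r-1}$ lies outside $F$ with probability at least $\beta$.

By (S1) and (S2), each sequence $z_{i,0},\dots,z_{i,r}$ is a Markov chain under $\nu$.

**Lemma 3 (Round elimination).** *Suppose a $(\gamma,\chi,\beta)$-source exists, $C\ge2$ and $2r\le d\le n$. Put*

$$\delta=\min\{1,\ C\gamma/2,\ \varepsilon/(6r\chi)\}.$$

*Every $r$-round behavioral protocol with $B$-bit messages has*

$$\mathrm{err}\ge\beta\delta-CKr\sqrt B\,2^{-d/(8r)}$$

*on some task satisfying Assumptions 1 and 2. The task is closed-ended if $F$ is always a singleton.*

*Proof.* Let $N=\lfloor2^{d/r}\rfloor\ge2^{d/(2r)}$. The choice of $\delta$ ensures $e^{n\delta\chi}\le\sqrt N$.

**A. The tasks.** Take the complete $N$-ary tree of depth $r$, and independent uniform leaves $J=(J_1,\dots,J_K)$. A *column* for client $i$ assigns a view to every node of the tree. Given a source tuple, generate this column by writing $z_{i,0},\dots,z_{i,r}$ along the path to $J_i$. Then fill in every other node from its parent, independently, using the transition kernels of client $i$'s chain under $\nu$.

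A prompt is a source tuple with its $K$ columns, or a dummy prompt $x_\circ$. Let $\nu^J$ and $\mu_i^J$ be the laws of prompts generated from $\nu$ and $\mu_i$. Writing $[x_\circ]$ for the point mass, set

$$Q=\tfrac12[x_\circ]+\tfrac12\nu^J,\qquad P_i=(1-\delta)[x_\circ]+\delta\mu_i^J .$$

By (S3) and $C\ge2$, we have $P\le CQ$. The prompt space is the support of $Q$.

The class $\mathcal H_i$ has one hypothesis for each leaf, which applies $\phi_i$ to the view at that leaf in column $i$. At $x_\circ$, all hypotheses accept the same single response. Thus $|\mathcal H_i|\le N^r\le2^d$. By (S1), the hypotheses at the leaves $J_i$ all equal $F$, and this common hypothesis is $f$. Client $i$'s private response on a non-dummy prompt is $y_i(z_{i,0})$.

We bound the error averaged over $J$, and give the protocol extra information. Client $i$ sees its whole column on each public prompt. Everybody learns which prompts are dummies. For each $i$, everybody also sees column $i$ on client $i$'s private prompts. We call these the *private columns*.

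Dropping dummy prompts from the error leaves the loss

$$\frac{2\delta}M\sum_{j:\ x_j\ne x_\circ}\frac{d\mu}{d\nu}(x_j)\,\mathbf 1\{\hat y_j\notin F_j\},$$

which lies in $[0,C]$. It depends only on the outputs and on the source tuples of the public prompts.

**B. Private data reveal little about the path.** Fix $i$ and $k<r$. Let $\pi$ be the conditional law of step $k+1$ of the path to $J_i$, given its first $k$ steps and the private columns. We claim that

$$\mathbb E\|\pi\|_2\le N^{-1/4}.\tag{3}$$

Define a null law for client $i$'s private columns. Each is a dummy with probability $1-\delta$. Otherwise its root is drawn from the $\mu_i$-law of $z_{i,0}$, and *all* other nodes are filled in by the transition kernels.

Given $J_i=v$, the true law has density $W(v)$ with respect to the null law, where $W(v)$ is the product, over non-dummy columns, of $\Lambda_i$ evaluated along the path to $v$. Writing $\mathbb E_0$ for null expectation, (S4) gives

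$$\mathbb E_0W(v)^2=(1-\delta+\delta\,\mathbb E_{\mu_i}\Lambda_i)^n\le e^{n\delta\chi}\le\sqrt N.$$

For an internal node, define $W$ as the average over the leaves below it. By Jensen's inequality, the same second-moment bound holds.

If the path reaches the node $v$ at depth $k$, then $\pi(c)=W(c)/(NW(v))$ for each child $c$ of $v$. Given this event, the private columns have density $W(v)$. So the conditional expectation of $\|\pi\|_2$ is

$$\frac1N\,\mathbb E_0\Big(\sum_cW(c)^2\Big)^{1/2}\le\frac{(N\sqrt N)^{1/2}}N=N^{-1/4},$$

which proves (3).

**C. A sequence of games.** For $0\le k\le r$, define game $k$ as follows. The common information $\Pi_k$ consists of the private columns, the positions of the dummies, the first $k$ steps of every path, and the record $\rho_{k-1}$ of each non-dummy public prompt. Client $i$ holds its public columns restricted to the subtree rooted at depth $k$ of its path. There are $r-k$ rounds.

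Let $\mathrm{val}_k$ be the infimum of the expected loss in game $k$. The average error of the original protocol is at least $\mathrm{val}_0$.

In game $r$ there is no communication. The source tuples of the public prompts are independent of each other, of $J$ and of the private columns. Each public prompt is non-dummy with probability $1/2$, so (S5) gives $\mathrm{val}_r\ge\beta\delta$. It remains to show that

$$\mathrm{val}_{k+1}\le\mathrm{val}_k+CK\sqrt B\,N^{-1/4}.\tag{4}$$

**D. Eliminating a round.** Take a protocol for game $k$. By averaging, assume it is deterministic. Client $i$ holds root views $Z_i$ and child subtrees $T^1,\dots,T^N$, each collected over all public prompts. Let $I$ be the index of the child on its path.

By (S2), given $\Pi_k$, $Z_i$ and $J$, the subtree $T^I$ is generated from $Z_i$ by the transition kernels, exactly as the other subtrees are. So $T^1,\dots,T^N$ are conditionally i.i.d., with a law that depends only on $Z_i$. In particular, given $\Pi_k$, the index $I$ has law $\pi$ and is independent of the client's input.

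Fix $\Pi_k$ and $Z_i$. Let $\omega_i$ be the client's first message, $a$ its law, and $a_{c,T}$ its law given $T^c=T$. Since the subtrees are independent, their mutual informations with $\omega_i$ sum to at most $B\ln2$. Pinsker's inequality and Cauchy–Schwarz give

$$\sum_c\pi(c)\,\mathbb E\,\mathrm{TV}(a_{c,T^c},a)\le\sqrt B\,\|\pi\|_2.\tag{5}$$

Now play game $k+1$. Everybody knows $\Pi_k$, $Z_i$ and $I$, and client $i$ holds $T^I$. Using shared randomness, the parties draw $\omega_i$ from $a$, independently for each client. Client $i$ privately draws the other $N-1$ subtrees from their conditional law given $\Pi_k$, $Z_i$, $T^I$ and $\omega_i$. If that event has probability zero, it chooses them arbitrarily. The parties then run the remaining $r-k-1$ rounds.

To compare the two executions, condition on $J$, the private columns, the dummy positions, the source tuples of the public prompts, and every client's subtree $T^I$. In game $k$, the remaining subtrees are then independent across clients, and $\omega_i$ has law $a_{I,T^I}$. The simulation replaces this law by $a$ and keeps the conditional law of everything else. The two executions therefore differ in total variation by at most the sum over clients of $\mathbb E\,\mathrm{TV}(a_{I,T^I},a)$.

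By (3) and (5), this sum is at most $K\sqrt B\,N^{-1/4}$. Since the loss lies in $[0,C]$, (4) follows. Summing (4) over $k$ and using $N^{-1/4}\le2^{-d/(8r)}$ proves the lemma. ∎

In both applications below, $\beta\delta\ge1/(192nr^3)$. For large enough $c_0$, condition (1) implies $d\ge2r$ and makes the subtracted term at most $\beta\delta/25$. Hence

$$\mathrm{err}\ge\tfrac{24}{25}\beta\delta.\tag{6}$$

### B.2 Proof of Theorem 2(a)

**The source.** Let $\mathcal Y=\{0,1\}$. Fix $s,p\in(0,1]$ with $p^r\ge2/K$, and put

$$t=\frac{sp}{sp+(1-s)/2}.$$

Each client has an independent uniform label $a_i\in\{0,1\}$. A hidden state $\sigma_k\in\{0,1,*\}$ starts at $\sigma_{-1}=*$, with all clients *active*. A client that becomes inactive stays inactive. For $k=0,\dots,r-1$:

- If $\sigma_{k-1}=*$, then with probability $s$ set $\sigma_k=*$ and keep each active client active independently with probability $p$. Otherwise let $\sigma_k$ be a uniform bit, and keep exactly the active clients with $a_i=\sigma_k$.
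- If $\sigma_{k-1}$ is a bit, set $\sigma_k=*$ with probability $t$ and $\sigma_k=\sigma_{k-1}$ otherwise. All active clients stay active.

Finally, $\sigma_r$ equals $\sigma_{r-1}$ if that is a bit, and is a uniform bit otherwise. Exactly the active clients with $a_i=\sigma_r$ stay active. Whenever the state is a bit, every active client has that label.

Set $F=\{\sigma_r\}$. The view $z_{i,k}$ is $(\text{active},a_i)$ if client $i$ is active at time $k$, and $(\text{inactive},\sigma_k)$ otherwise. The record $\rho_k$ lists all states and views at times $0,\dots,k$. This defines $\nu$, and (S1) is immediate.

**Condition (S2).** The future views of client $i$ depend on the past only through $(\sigma_k,z_{i,k})$. So it suffices to show that $\sigma_k$ is independent of $\rho_{k-1}$ given $z_{i,k}$.

An inactive view determines $\sigma_k$. Given an active view, $\sigma_k$ is either $a_i$ or $*$. If $\sigma_{k-1}$ is a bit, the conditional probability of $*$ is $t$ by construction. If $\sigma_{k-1}=*$, it is $sp/(sp+(1-s)/2)=t$ by Bayes' rule. This proves (S2).

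**Conditions (S3)–(S5).** Let $E$ be the event that $\sigma_0=\dots=\sigma_{r-1}=*$ and both labels occur among the clients active at time $r-1$. Then

$$\nu(E)\ge s^r\big(1-2(1-p^r/2)^K\big)\ge s^r(1-2/e)\ge s^r/4.$$

Given $E$, pick a uniformly random client among those active at time $r$. Let $\mu_i$ be the law of the tuple given $E$ and given that $i$ is picked. By symmetry, $\mu=\nu(\cdot\mid E)$. So (S3) holds for any $\gamma\le s^r/4$, with $y_i=a_i$. Given $E$ and $\rho_{r-1}$, the bit $\sigma_r$ is uniform, so $\beta=1/2$.

Under $\mu_i$, client $i$ is always active. Hence $\Lambda_i=1/\lambda$, where $\lambda$ is the $\nu$-probability of being active at time $r$ given activity at time 0. A client active at time $k$ can drop out at the next step only if $\sigma_k=*$, which has conditional probability $t$. Thus $\lambda\ge1-rt$.

**Parameters.** Let $\Delta=\min\{1,\varepsilon(CK/\varepsilon)^{1/(r+1)}\}$. Then $\Delta\ge\varepsilon$ and $(\Delta/(CK))^{1/r}\le\varepsilon/\Delta$.

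If $\Delta\ge16r^2\varepsilon$, take

$$p=(2/K)^{1/r},\qquad s=\Big(1-\frac1{2r}\Big)(\Delta/C)^{1/r}.$$

Then $s^r\ge\Delta/(2C)$, so we may take $\gamma=\Delta/(8C)$. Also $t\le4rsp\le8r\varepsilon/\Delta\le1/(2r)$. Hence $1/\lambda\le1+2rt$, and we may take $\chi=16r^2\varepsilon/\Delta$. This gives $\delta=\Delta/(96r^3)$.

If $\Delta<16r^2\varepsilon$, take $s=p=1$. All clients are active until the last step, so $\lambda=1/2$. With $\gamma=1/4$ and $\chi=1$ we get $\delta=\varepsilon/(6r)\ge\Delta/(96r^3)$.

In both cases, (6) gives $\mathrm{err}\ge\Delta/(200r^3)$. ∎

### B.3 Proof of Theorem 2(b)

**The source.** Put

$$\alpha=\frac1{2r},\qquad\tau=\frac12\sqrt{\varepsilon/C},\qquad L=\Big\lceil\frac1{\alpha\tau^2}\Big\rceil=\Big\lceil\frac{8rC}\varepsilon\Big\rceil,$$

and let $\mathcal Y=\{0,1\}^{L+1}$. Draw three independent objects.

- A uniformly random injection $g:\{0,1\}^L\to\mathcal Y$, which names the vertices of the cube.
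- A coloring of the cube. Put each coordinate in a set $S$ independently with probability $\alpha$. Then declare each pattern in $\{0,1\}^S$ *bad* independently with probability $\tau$. A vertex is bad if its restriction to $S$ is bad, and *good* otherwise.
- A uniform coordinate $q\in[L]$.

Let $F$ be the set of names of good vertices. Client $i$ sits at $o_i=0$ if $i$ is odd, and at the unit vector $o_i=e_q$ if $i$ is even.

For $k<r$, the view $z_{i,k}$ is the map $v\mapsto g(o_i\oplus v)$ on vectors of Hamming weight at most $k$. The view $z_{i,r}$ gives the name and color of $o_i\oplus v$ for every $v$. Set $\rho_k=(q,z_{1,k},\dots,z_{K,k})$. This defines $\nu$, and (S1) is immediate.

**Condition (S2).** The joint law of the names and colors is invariant under translations of the cube. So client $i$'s whole sequence of views is independent of $q$. All clients sit within distance 1 of $o_i$, so $\rho_{k-1}$ is a function of $z_{i,k}$ and $q$. These two facts give (S2).

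**Condition (S3).** Let $E_i$ be the event that $o_i$ is good and $o_i\oplus e_q$ is bad. It has probability $\alpha\tau(1-\tau)$. Let $\mu_i=\nu(\cdot\mid E_i)$ and $y_i=g(o_i)$. Since $\tau\le1/2$, (S3) holds with $\gamma=\alpha\tau/2=\tau/(4r)$.

**Condition (S4).** Let $D$ be the number of bad neighbors of $o_i$. The event $E_i$ is independent of $z_{i,0}$, and $q$ is independent of $z_{i,r}$. Therefore

$$\Lambda_i=\frac{\nu(E_i\mid z_{i,r})}{\nu(E_i)}=\frac{\mathbf 1\{o_i\text{ good}\}\,D/L}{\alpha\tau(1-\tau)}.$$

Given that $o_i$ is good, $D$ is binomial with parameters $L$ and $\alpha\tau$. Hence

$$\mathbb E_{\mu_i}\Lambda_i=\mathbb E_\nu\Lambda_i^2\le\frac{1+1/(L\alpha\tau)}{1-\tau}\le\frac{1+\tau}{1-\tau}\le1+4\tau,$$

and we may take $\chi=4\tau$.

**Condition (S5).** The law $\mu$ is a mixture of two cases, each of weight at least $1/3$. In one, $0$ is bad and $e_q$ is good. In the other, the reverse holds. The record $\rho_{r-1}$ has the same law in both cases, and given $q$ it is independent of the coloring. Fix $\rho_{r-1}$ and a response $\hat y$.

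Suppose first that $\hat y$ is the name of a vertex $v$ listed in $\rho_{r-1}$. Let $o\in\{0,e_q\}$ agree with $v$ in coordinate $q$. Then $v$ and $o$ differ in at most $r-1$ other coordinates. Consider the case in which $o$ is bad. That event has probability $\tau(1-\tau)$ for every $S$ containing $q$, so it does not change the law of $S\setminus\{q\}$. With probability at least $1-(r-1)\alpha\ge1/2$, the set $S$ misses the coordinates where $v$ and $o$ differ, and then $v$ is bad too. So $\hat y\notin F$ with probability at least $1/6$.

Suppose instead that $\hat y$ is not listed in $\rho_{r-1}$, and that $u$ names are listed. The probability that $\hat y$ names any vertex is $(2^L-u)/(2^{L+1}-u)\le1/2$. So (S5) holds with $\beta=1/6$.

**Parameters.** These values give

$$\delta=\min\Big\{1,\ \frac{C\tau}{8r},\ \frac{\varepsilon}{24r\tau}\Big\}=\min\Big\{1,\ \frac{\sqrt{C\varepsilon}}{16r}\Big\}.$$

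By (6), $\mathrm{err}\ge\frac1{100}\min\{1,\sqrt{C\varepsilon}/r\}$, which completes the proof of Theorem 2. ∎
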